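\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title{Identifying the Effect of Persuasion When Exposure Is Multivalued}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jun and Lee (2023) bound the persuasion rate of a binary treatment and leave ordered and unordered treatments as an open problem. We obtain closed-form sharp bounds, in each of their three data scenarios, for any real-valued treatment and for any finite set of messages ranked in tiers. When outcomes and treatments are observed together, the instrument may take any finite number of values. When they are observed separately, our formulas cover every binary instrument, and a quantile condition extends them to multivalued ones. Jun and Lee's finding that treatment data cannot raise the lower bound survives exactly when the lowest treatment is compared with the highest.
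\end{abstract}

\maketitle

\section{Introduction}

A voter whose cable package carries Fox News may watch it for ten minutes a week or for ten hours. A voter who does not watch it may be watching CNN, or nothing at all. Yet the persuasion rate of DellaVigna and Kaplan (2007) treats exposure as a matter of yes or no. Jun and Lee (2023, JL hereafter) gave this rate a causal definition and found its sharp bounds for a binary treatment and a binary instrument, assuming monotone response and no defiers. They considered three data scenarios: the treatment is recorded (i) together with the outcome, (ii) in a separate sample, or (iii) nowhere. Their conclusion asks for an extension to ordered treatments, such as viewing hours, and to unordered ones, such as competing channels.

With a binary treatment the shares of always-takers, never-takers and compliers are identified, and JL's argument rests on this fact. With more treatments, the data generally do not reveal who moves from which treatment to which. We therefore have to optimize over all such movements, and to do so for the numerator and the denominator of the rate at the same time.

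We keep JL's two monotonicity assumptions. We let the treatment be real-valued, or let it range over finitely many messages that are ranked in tiers and unranked within a tier. There are four findings. First, in scenario (i) the sharp bounds have a closed form for any number of instrument values. Second, in scenario (ii) they have a closed form for every binary instrument, and they remain explicit for multivalued instruments under a condition on the quantiles of exposure. Third, the lower bound is always the same in the three scenarios, as in JL, if and only if the lowest treatment is compared with the highest. For any other comparison, scenario (iii) is completely uninformative. Fourth, the restrictions behind our formulas cannot simply be dropped. Among finite partial orders with a lowest or a highest element, the formula for scenario (i) is always sharp exactly for the tiered ones. Without the quantile condition, scenario (ii) contains the bipartite matching problem. For these remaining finite cases we give a program of polynomial size.

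The closest work is JL, whose Theorems 2, 4 and 5 are the binary cases of our Theorems~\ref{thm:joint}, \ref{thm:sep} and~\ref{thm:none}. Manski (1997) and Manski and Pepper (2000) allow multivalued treatments under monotone response, but they do not use a monotone first stage. Their bounds are not sharp in our model, as Section~\ref{sec:example} shows. Song et al.\ (2024) characterize the categorical instrumental variable model without monotonicity. Bai et al.\ (2024) point out that an ordered first stage can have identifying power, and Kaido and Ponomarev (2025) derive the testable implications of such restrictions. The persuasion rate is also a probability of causation in the sense of Pearl (1999). With multivalued treatments but no instrument, such probabilities are bounded in closed form by Shu and Li (2026), and under monotonicity by Hashimoto, Kawakami and Tian (2026), who use linear programs of exponential size. To our knowledge, the bounds below are new.

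Section~\ref{sec:background} recalls JL's bounds and defines the parameter. Section~\ref{sec:id} treats the three scenarios, and Section~\ref{sec:general} considers general partial orders. Section~\ref{sec:example} discusses the results through an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Background}\label{sec:background}

Let $Y_i\in\{0,1\}$ be the action of individual $i$, $T_i$ her exposure, and $Z_i$ the instrument. Write $p_z:=\Pr(Y_i=1\mid Z_i=z)$ and $u_+:=\max(u,0)$. For binary $T_i$ and $Z_i$, with $e(z):=\Pr(T_i=1\mid Z_i=z)$, JL show that the sharp lower bound on $\Pr\{Y_i(1)=1\mid Y_i(0)=0\}$ is $(p_1-p_0)/(1-p_0)$ in every scenario. Their three sharp upper bounds can be written as
\begin{equation}\label{eq:JL}
1-\frac{\Pr(Y_i=0,T_i=1\mid Z_i=1)}{1-\Pr(Y_i=1,T_i=0\mid Z_i=0)},\qquad
1-\frac{\{e(1)-p_1\}_+}{1-\{p_0-e(0)\}_+},\qquad 1 .
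\end{equation}

In this paper the set $\cT$ of exposures is either a Borel subset of $\mathbb R$ with its usual order, or a finite set with a partial order $\preceq$. We call $\cT$ \emph{tiered} if there is an index $\iota:\cT\to\mathbb R$ such that
\[
x\prec x'\iff \iota(x)<\iota(x').
\]
The level sets of $\iota$ are the tiers; such an order is also known as a weak order. Subsets of $\mathbb R$ are tiered, and for them $\iota$ is the identity. Another example has no contact at the bottom, with a letter, a call and a visit unranked above it. A third has Fox News at the top, with CNN, MSNBC and no news unranked below it.

Fix two exposures $s\prec t$, and let $Y_i(x)$ be the potential action under exposure $x$. The persuasion rate of $t$ relative to $s$ is
\[
\theta:=\Pr\{Y_i(t)=1\mid Y_i(s)=0\}.
\]
Its sharp identified set consists of its values in all models that satisfy the stated assumptions, reproduce the known distributions, and have $\Pr\{Y_i(s)=0\}>0$.

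For a measure $\mu$ on $\cT$, we abbreviate $\mu\{x':x'\preceq x\}$ to $\mu(\preceq x)$, and we do likewise with $\succeq$, $\not\preceq$ and $\not\succeq$. A set $D$ is \emph{lower} if $x\preceq x'\in D$ implies $x\in D$. \emph{Upper} sets are defined symmetrically. The empty set is both.

\section{Identification of the Persuasion Rate}\label{sec:id}

\subsection{The Key Assumptions}

\begin{assumption}[Monotone Response]\label{ass:mtr}
The potential actions are binary and jointly measurable. With probability one, $Y_i(x)\le Y_i(x')$ for all $x\preceq x'$.
\end{assumption}

\begin{assumption}[An Exogenous Instrument with a Monotone First Stage]\label{ass:iv}
$Z_i$ has support $\{0,\dots,K\}$ with $K\geq1$. The potential exposures satisfy $T_i(0)\preceq\dots\preceq T_i(K)$. Given $Z_i=z$, the pair $(Y_i,T_i)$ has the same distribution as $\bigl(Y_i(T_i(z)),T_i(z)\bigr)$. Finally, either $p_K<1$, or $p_0<1$ and $s$ is the least element of $\cT$.
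\end{assumption}

The first-stage restriction is that of Angrist and Imbens (1995). It allows the entry of Fox News to draw viewers from any lower tier, but it does not allow the instrument to move people between unranked messages. The exogeneity condition follows from JL's. In every model that we construct, $Z_i$ is independent of all potential variables, so our bounds remain sharp under random assignment. The last condition only keeps denominators positive.

Let $W_i$ be the first $z$ with $Y_i(T_i(z))=1$, and set $W_i=K+1$ if there is none. Adjoin a formal least element $T_i(-1):=-\infty$ and a formal greatest element $T_i(K+1):=+\infty$. Define
\[
L_i:=T_i(W_i-1),\qquad R_i:=T_i(W_i).
\]
Thus $L_i$ is the last exposure at which $i$ does not act, and $R_i$ is the first at which she does. A \emph{history} is any random vector $(T_i(0),\dots,T_i(K),W_i)$ with nondecreasing exposures and $L_i\prec R_i$. It \emph{fits} the data if, for every $z$, the law of $(\one\{W_i\le z\},T_i(z))$ agrees with what is known about $(Y_i,T_i)$ given $Z_i=z$. For a history, put
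\[
F(x):=\Pr(R_i\preceq x),\quad N:=\Pr(L_i\succeq t),\quad P:=\Pr(s\preceq L_i,\ R_i\preceq t),\quad C:=F(s)+N .
\]
Here $P$ is the share of people who must be persuaded by a move from $s$ to $t$, and $C$ is the share who cannot be.

\begin{lemma}\label{lem:history}
Under Assumptions~\ref{ass:mtr} and~\ref{ass:iv}, the values of $\theta$ compatible with a given fitting history form the interval
\begin{equation}\label{eq:history}
\left[\frac{P}{P+1-F(t)},\ \ \frac{1-C}{1-C+N}\right],
\end{equation}
and both denominators are positive. The sharp identified set is the union of these intervals over all fitting histories, and it is itself an interval.
\end{lemma}

The interval \eqref{eq:history} widens as $P$, $F(t)$, $C$ and $N$ fall. The task is to find how small these shares can be made jointly.

\subsection{Identification with the Joint Distribution of $(Y_i,T_i,Z_i)$}

\begin{assumption}[Joint Observation]\label{ass:joint}
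The measures $H_z(B):=\Pr(Y_i=1,T_i\in B\mid Z_i=z)$ and $G_z(B):=\Pr(Y_i=0,T_i\in B\mid Z_i=z)$ are known.
\end{assumption}

For $z=1,\dots,K$, let $\delta_z:=p_z-p_{z-1}$ and
\begin{align*}
a_z(x)&:=\sup\bigl\{H_z(D)-H_{z-1}(D):\ D\subseteq\{x':x'\preceq x\}\text{ is a lower set}\bigr\},\\
b_z(x)&:=\sup\bigl\{G_{z-1}(U)-G_z(U):\ U\subseteq\{x':x'\succeq x\}\text{ is an upper set}\bigr\}.
\end{align*}
For real-valued exposure, $a_z(x)$ is simply the running supremum of $H_z(\le u)-H_{z-1}(\le u)$ over $u\le x$, and $b_z(x)$ is its mirror image. Define
\begin{gather*}
\underline F(x):=H_0(\preceq x)+\sum_{z=1}^K a_z(x),\qquad
\underline N:=G_K(\succeq t)+\sum_{z=1}^K b_z(t),\\
\underline P:=\sum_{z=1}^K\{a_z(t)+b_z(s)-\delta_z\}_+ .
\end{gather*}

\begin{theorem}\label{thm:joint}
Let $\cT$ be tiered, and let Assumptions~\ref{ass:mtr}, \ref{ass:iv} and~\ref{ass:joint} hold. The sharp identified set of $\theta$ is $[\theta_L,\theta_U]$, where
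\[
\theta_L:=\frac{\underline P}{\underline P+1-\underline F(t)},\qquad
\theta_U:=1-\frac{\underline N}{1-\underline F(s)} .
\]
\end{theorem}

To read the formula, consider the mass $\delta_z$ of people who start to act when the instrument rises from $z-1$ to $z$. At least $a_z(t)$ of them arrive at or below $t$, and at least $b_z(s)$ of them depart from $s$ or above. Those who do both must be persuaded. The substance of the theorem is that a single history attains all of these counting bounds. We build it by pushing arrivals up and departures down as far as the data allow, and then pairing them by rank.

If $\cT=\{0,1\}$ and $K=1$, then $a_1(1)=b_1(0)=\delta_1$ and $a_1(0)=b_1(1)=0$. This gives JL's Theorem~2.

\subsection{Identification with the Knowledge of the Exposure Distributions}

\begin{assumption}[Separate Observation]\label{ass:sep}
Only the numbers $p_z$ and the measures $e_z(B):=\Pr(T_i\in B\mid Z_i=z)$ are known.
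\end{assumption}

A person whose exposure never changes cannot change her action, and the exposure distributions force some people to be of this kind. Let $Q_z$ be the quantile function of $\iota(T_i)$ given $Z_i=z$, and define
\[
\bar\kappa(B):=\Leb\{v\in(0,1):Q_0(v)=Q_K(v)\in B\},\qquad k:=\bar\kappa(\mathbb R).
\]
Let $\cK$ be the set of measures $\kappa$ on $\cT$ whose image under $\iota$ is $\bar\kappa$ and which satisfy $\kappa\le e_z$ for all $z$. The appendix shows that every fitting history contains a group of \emph{stayers}, with constant exposure, whose exposure law belongs to $\cK$.

For real-valued exposure, $\cK$ has the single element $\kappa^*:=\bar\kappa$. For finite $\cT$, let $\kappa^*$ be any element of $\cK$ with the largest possible masses at $s$ and at $t$, namely
\[
\kappa^*(\{x\})=\min\bigl\{\bar\kappa(\{\iota(x)\}),\ \min_z e_z(\{x\})\bigr\},\qquad x=s,t .
\]
It exists because $s$ and $t$ lie in different tiers. With $z$ and $z'$ ranging over $\{0,\dots,K\}$, define
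\begin{gather*}
c(x):=\max_z\{p_z-e_z(\not\preceq x)\},\qquad d:=\max_z\{e_z(\succeq t)-p_z\},\\
\underline F_e(x):=\bigl[c(x)+\{\kappa^*(\not\preceq x)-p_0\}_+\bigr]_+,\qquad
\underline N_e:=\bigl[d+\{\kappa^*(\not\succeq t)-1+p_K\}_+\bigr]_+,\\
\underline P_e:=\max_{z<z'}\bigl\{p_{z'}-p_z-(e_z-\kappa^*)(\not\succeq s)-(e_{z'}-\kappa^*)(\not\preceq t)\bigr\}_+,\\
\underline C_e:=\max\bigl\{\underline F_e(s)+\underline N_e,\ \ c(s)+d+\kappa^*(\not\preceq s)-\kappa^*(\succeq t)\bigr\}.
\end{gather*}

\begin{theorem}\label{thm:sep}
Let $\cT$ be tiered, let $K=1$, and let Assumptions~\ref{ass:mtr}, \ref{ass:iv} and~\ref{ass:sep} hold. The sharp identified set of $\theta$ is $[\theta_{L_e},\theta_{U_e}]$, where
\[
\theta_{L_e}:=\frac{\underline P_e}{\underline P_e+1-\underline F_e(t)},\qquad
\theta_{U_e}:=\frac{1-\underline C_e}{1-\underline C_e+\underline N_e}.
\]
\end{theorem}

The exposure distributions may be discrete, continuous or mixed, so viewing hours with a mass point at zero are covered. If $\cT=\{0,1\}$, the stayers are the always-takers and the never-takers. Then $\underline P_e=p_1-p_0$, $\underline F_e(1)=p_1$, $\underline N_e=\{e(1)-p_1\}_+$ and $\underline C_e=\{p_0-e(0)\}_++\underline N_e$, which gives JL's Theorem~4.

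For multivalued instruments we use the following condition. It involves only observed distributions, and it holds automatically when $K=1$.

\begin{assumption}[Responsive Quantiles]\label{ass:Q}
For almost every $v$, the sequence $Q_0(v),\dots,Q_K(v)$ is either constant or strictly increasing.
\end{assumption}

Let $\lambda$ denote the mass of stayers who act. It must lie in $\Lambda:=[(k-1+p_K)_+,\ \min(k,p_0)]$. Given $(\kappa,\lambda)\in\cK\times\Lambda$, set $h_{-1}=h_{K+1}=0$. For $z=0,\dots,K$, let $h_z$ be the point nearest to $h_{z-1}$ in the interval
\begin{equation}\label{eq:gate}
\bigl[\,p_z-\lambda-(e_z-\kappa)(\not\preceq s),\ \ p_z-\lambda-(e_z-\kappa)(\succeq t)\,\bigr].
\end{equation}
Then put
\begin{align*}
\tilde N(\kappa,\lambda)&:=\{\kappa(\succeq t)-\lambda\}_++\{d-\kappa(\succeq t)+\lambda\}_+,\\
\tilde C(\kappa,\lambda)&:=\{\kappa(\succeq t)-\lambda\}_++\{\lambda-\kappa(\not\preceq s)\}_++\frac12\sum_{z=0}^{K+1}|h_z-h_{z-1}| .
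\end{align*}

\begin{theorem}\label{thm:sepK}
Let $\cT$ be tiered, and let Assumptions~\ref{ass:mtr}, \ref{ass:iv} and~\ref{ass:sep} hold. For every $K$,
\[
\theta_{L_e}\ \le\ \theta\ \le\ \max_{(\kappa,\lambda)\in\cK\times\Lambda}\ \frac{1-\tilde C(\kappa,\lambda)}{1-\tilde C(\kappa,\lambda)+\tilde N(\kappa,\lambda)} .
\]
If Assumption~\ref{ass:Q} also holds, this interval is the sharp identified set.
\end{theorem}

For real-valued exposure, the maximum is over the scalar $\lambda$ alone. If the instrument raises every quantile, then $\kappa=0$ and $\lambda=0$, and no maximization is left.

\subsection{Identification with No Information on Exposure}

\begin{assumption}[Outcome Data Only]\label{ass:none}
Only the numbers $p_z$ are known.
\end{assumption}

\begin{theorem}\label{thm:none}
Let $\cT$ be tiered, and let Assumptions~\ref{ass:mtr} and~\ref{ass:iv} hold.
\begin{enumerate}
\item[(i)] If $s$ is the least and $t$ the greatest element of $\cT$, the sharp lower bound on $\theta$ is $(p_K-p_0)/(1-p_0)$ under each of Assumptions~\ref{ass:joint}, \ref{ass:sep} and~\ref{ass:none}. Under Assumption~\ref{ass:none}, the sharp upper bound is $1$.
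\item[(ii)] For every other pair $s\prec t$, the sharp identified set under Assumption~\ref{ass:none} is $[0,1]$.
\end{enumerate}
\end{theorem}

In case (ii), exposure data can make the lower bound positive. This happens, for instance, if $K=1$, $p_1>p_0$, and the instrument moves everyone from $s$ to $t$. The invariance of the lower bound found by JL is therefore specific to case (i).

\section{General Partial Orders and General Instruments}\label{sec:general}

We now take $\cT$ to be finite and drop both tiers and Assumption~\ref{ass:Q}. Consider arrays $\phi_z\bigl((y,x),(y',x')\bigr)\ge0$, $z=1,\dots,K$, that vanish unless $y\le y'$, $x\preceq x'$, and $x\ne x'$ whenever $y<y'$. Let $\Phi$ be the polytope of such arrays for which the second marginal of $\phi_z$ equals the first marginal of $\phi_{z+1}$, and the marginals of $\phi_z$ agree with what is known at $Z_i=z-1$ and $Z_i=z$. Read $\phi_z$ as the joint law of action and exposure at these two instrument values. Then $F(t)$, $P$, $N$ and $C$ are linear functions on $\Phi$.

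\begin{theorem}\label{thm:general}
Let $\cT$ be finite, and let Assumptions~\ref{ass:mtr} and~\ref{ass:iv} hold.
\begin{enumerate}
\item[(i)] In each data scenario, the sharp bounds on $\theta$ are the minimum over $\Phi$ of the left end of \eqref{eq:history} and the maximum over $\Phi$ of its right end. These are linear-fractional programs in at most $3K|\cT|^2$ unknowns.
\item[(ii)] Suppose that $\cT$ has a least or a greatest element. Under Assumption~\ref{ass:joint}, the interval $[\theta_L,\theta_U]$ is sharp for all $s\prec t$ and all data distributions if and only if $\cT$ is tiered.
\item[(iii)] Take any bipartite graph with $n\ge1$ left vertices, $K$ right vertices and a maximum matching of size $\mu$. There are a finite $\cT\subset\mathbb R$, a pair $s<t$, and data satisfying Assumption~\ref{ass:sep} for which the sharp lower bound on $\theta$ is $(K-\mu)/(n+K)$.
\end{enumerate}
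\end{theorem}

Part (i) avoids the enumeration of response types used by Balke and Pearl (1997). Part (iii) says that a formula for scenario (ii) valid for all exposure distributions and all $K$ would have to compute the matching number of every bipartite graph.

\section{Discussion and a Numerical Example}\label{sec:example}

Suppose that exposure is none ($0$), light ($1$) or heavy ($2$), and that the population percentages are as follows.
\[
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{Z_i=0}&\multicolumn{3}{c}{Z_i=1}\\
T_i&0&1&2&0&1&2\\\hline
Y_i=0&50&5&5&15&10&10\\
Y_i=1&5&5&30&5&25&35
\end{array}
\]
These hypothetical data satisfy our assumptions. They arise if the instrument moves 35 percent of the population out of the cell $(Y_i,T_i)=(0,0)$ and leaves everyone else in place. The measure $\bar\kappa$ has masses $0.20$, $0$ and $0.35$ at the three exposures. Theorems~\ref{thm:joint}, \ref{thm:sep} and~\ref{thm:none} give the following sharp intervals.
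\[
\begin{array}{c|ccc}
(s,t)&\text{joint}&\text{separate}&\text{outcome only}\\\hline
(0,1)&[0.222,\,0.789]&[0.158,\,0.850]&[0,\,1]\\
(1,2)&[0,\,0.857]&[0,\,1]&[0,\,1]\\
(0,2)&[0.417,\,0.895]&[0.417,\,1]&[0.417,\,1]
\end{array}
\]

The first row carries three lessons. Each improvement in the exposure data strictly raises the lower bound, so a survey of viewing is worth more than the binary theory suggests. Next, JL's formula gives $0.417$, which is a valid lower bound for heavy viewing but not for light viewing. Finally, the monotone first stage matters. The bounds of Manski and Pepper (2000),
\[
\max_z H_z(\preceq x)\le\Pr\{Y_i(x)=1\}\le1-\max_zG_z(\succeq x),
\]
are $[0.05,0.40]$ at $x=0$ and $[0.30,0.80]$ at $x=1$. These intervals overlap, so they cannot exclude a zero rate.

\section{Conclusions}\label{sec:conclusion}

JL's sharp bounds extend, in all three of their data scenarios, to real-valued treatments and to messages ranked in tiers. Other finite partial orders can be handled by a small program. We have not treated continuous instruments, instruments that move people between unranked messages, or sampling inference. In scenario (ii) with infinitely many exposures and $K\ge2$, our bounds are always valid, but we have proved sharpness only under Assumption~\ref{ass:Q}.

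\appendix
\section{Proofs}

We drop the subscript $i$. The law of a variable on a subpopulation is a measure whose total mass is the size of that subpopulation. A \emph{listing} of $\cT$ is a total order that extends $\preceq$. For real-valued exposure there is only one. Given a listing, a measure of mass $m$ has a quantile function on $(0,m)$. If $\cT$ is tiered, composing this function with $\iota$ gives the quantile function of the index, whichever listing is used. Statements about quantiles hold almost everywhere.

\subsection{Two Coupling Lemmas}

The case $B=\mathbb R$ of the first lemma is in C\^ot\'e and Wang (2026, Proposition~2).

\begin{lemma}\label{lem:stay}
Let $X\le X'$ be real random variables with quantile functions $Q$ and $Q'$. Then $\Pr(X=X'\in B)\ge\Leb\{Q=Q'\in B\}$ for every Borel set $B$. In particular, $X<X'$ almost surely implies $Q<Q'$ almost everywhere.
\end{lemma}

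\begin{proof}
For an interval $I=(u,u']$,
\[
\Pr(X,X'\in I)=\Pr(X>u,X'\le u')\ge\{\Pr(X'\le u')-\Pr(X\le u)\}_+=\Leb\{Q>u,\,Q'\le u'\},
\]
and the last term is at least $\Leb\{Q=Q'\in I\}$. Divide a bounded half-open interval $B$ into $2^n$ equal cells, add over the cells, and let $n\to\infty$. This proves the inequality for such $B$, and hence for all Borel sets. The last claim follows because $Q\le Q'$.
\end{proof}

The second lemma uses the greedy construction of Edmonds (1970). It also uses the following form of Strassen's (1965) theorem: if finite measures $\mu,\mu'$ on $\cT$ have equal mass and $\mu(D)\ge\mu'(D)$ for all lower sets $D$, then they have a coupling concentrated on $\{x\preceq x'\}$.

\begin{lemma}\label{lem:greedy}
Let $\mu,\nu$ be finite measures on $\cT$, and put $\ell(B):=\sup\{\nu(D)-\mu(D):D\subseteq B\text{ lower}\}$. Suppose that $\ell(\cT)=\nu(\cT)-\mu(\cT)$. For each listing there is a measure $0\le\rho\le\nu$ such that $\rho(B)=\ell(B)$ for every initial segment $B$, and such that $\mu$ and $\nu-\rho$ have a coupling concentrated on $\{x\preceq x'\}$.
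\end{lemma}

\begin{proof}
By Strassen's theorem, it is enough to find $0\le\rho\le\nu$ that equals $\ell$ on initial segments and satisfies $\rho(D)\ge\ell(D)$ on lower sets.

If $\cT\subseteq\mathbb R$, let $g(u):=\sup_{v\le u}(\nu-\mu)(\le v)$. Then $g(-\infty)=0$, and $0\le g(u')-g(u)\le\nu((u,u'])$ for $u<u'$. So $g$ is the distribution function of a measure $\rho\le\nu$. This measure equals $\ell$ on closed half-lines, and by taking limits on all lower sets.

If $\cT$ is finite, list it as $x_1,x_2,\dots$, let $B_j:=\{x_1,\dots,x_j\}$, and set $\rho(\{x_j\}):=\ell(B_j)-\ell(B_{j-1})\ge0$. Deleting $x_j$ from a lower set contained in $B_j$ leaves a lower set. Hence $\rho(\{x_j\})\le\nu(\{x_j\})$. Unions and intersections of lower sets are lower, so
\[
\ell(B)+\ell(B')\le\ell(B\cup B')+\ell(B\cap B').
\]
If $x_j$ is the last element of a lower set $D$, the choice $(B,B')=(D,B_{j-1})$ gives $\ell(D)\le\rho(\{x_j\})+\ell(D\setminus\{x_j\})$. Induction on $|D|$ yields $\ell(D)\le\rho(D)$.
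\end{proof}

\subsection{Proof of Lemma~\ref{lem:history}}

Every model generates a fitting history, and it has $Y(x)=0$ for $x\preceq L$ and $Y(x)=1$ for $x\succeq R$. Write $\theta=\pi/(\pi+\nu)$, where $\pi:=\Pr\{Y(s)=0,Y(t)=1\}$ and $\nu:=\Pr\{Y(t)=0\}$. The events $\{R\preceq s\}$ and $\{L\succeq t\}$ are disjoint, so
\[
P\le\pi\le1-C,\qquad N\le\nu\le1-F(t).
\]
Both denominators in \eqref{eq:history} are at least $\Pr(W=K+1)=1-p_K$. If $s$ is least, both are at least $\Pr(W\ge1)=1-p_0$. Hence they are positive, and $\theta$ lies in \eqref{eq:history}.

Conversely, take a fitting history and a random $S\in\{s,t,+\infty\}$ with $S\not\preceq L$. Set $Y(x):=\one\{x\succeq R\text{ or }x\succeq S\}$, and draw $Z$ independently. This response is monotone and satisfies $Y(T(z))=\one\{W\le z\}$, so the model has the given history.

For the left end, take $S=s$ when $R\preceq t$ and $s\not\preceq L$, and $S=+\infty$ otherwise. Then $\pi=P$ and $\nu=1-F(t)$. For the right end, take $S=t$ when $t\not\preceq L$, and $S=+\infty$ otherwise. Then $\pi=1-C$ and $\nu=N$. A mixture of two such models, from the same or different fitting histories, again fits the data, and $\theta$ is continuous in the mixing weight. This gives all intermediate values. \qed

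\subsection{Proof of Theorem~\ref{thm:joint}}

\emph{Validity.} Take a fitting history and $z\in\{1,\dots,K\}$. Let $\sigma_z^\circ$ and $\rho_z^\circ$ be the laws of $L$ and $R$ on $\{W=z\}$. Each has mass $\delta_z$. For a lower set $D$, $T(z)\in D$ implies $T(z-1)\in D$. Hence
\begin{equation}\label{eq:arr}
H_z(D)-H_{z-1}(D)\le\Pr\{T(z)\in D,W\le z\}-\Pr\{T(z)\in D,W<z\}=\rho_z^\circ(D).
\end{equation}
Symmetrically, for an upper set $U$,
\begin{equation}\label{eq:dep}
G_{z-1}(U)-G_z(U)\le\Pr\{T(z-1)\in U,W\ge z\}-\Pr\{T(z-1)\in U,W>z\}=\sigma_z^\circ(U).
\end{equation}
So $\rho_z^\circ(\preceq x)\ge a_z(x)$ and $\sigma_z^\circ(\succeq x)\ge b_z(x)$. It follows that
\[
\Pr(W=z,\,s\preceq L,\,R\preceq t)\ge\{a_z(t)+b_z(s)-\delta_z\}_+ .
\]
The event $\{W=0\}$ contributes $H_0(\preceq x)$ to $F(x)$, and $\{W=K+1\}$ contributes $G_K(\succeq t)$ to $N$. These two events contribute nothing else to $F$, $N$ or $P$. Therefore
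\begin{equation}\label{eq:four}
F(s)\ge\underline F(s),\qquad F(t)\ge\underline F(t),\qquad N\ge\underline N,\qquad P\ge\underline P .
\end{equation}
By Lemma~\ref{lem:history}, it remains to construct a fitting history with equality throughout \eqref{eq:four}.

\emph{Arrivals and departures.} Fix $z$, and let $\sigma_z^\circ,\rho_z^\circ$ now refer to the true history. By \eqref{eq:arr}, Lemma~\ref{lem:greedy} applies to $(\mu,\nu)=(H_{z-1},H_z)$. Use a listing in which $s$ and $t$ come first in their tiers. Its initial segments include $\{x:x\preceq s\}$, $\{x:x\preceq t\}$ and every set $\{\iota\le u\}$. We obtain a measure $\rho_z\le H_z$ of mass $\delta_z$ with
\[
\rho_z(\preceq x)=a_z(x)\ \text{ for }x=s,t,\qquad \rho_z(\iota\le u)\le\rho_z^\circ(\iota\le u)\ \text{ for all }u,
\]
where the inequality follows from \eqref{eq:arr}. We also obtain an upward coupling of $H_{z-1}$ with $H_z-\rho_z$.

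Next apply the lemma to the reversed order, with $(\mu,\nu)=(G_z,G_{z-1})$. Use the reverse of a second listing of $\cT$, one in which $s$ and $t$ come last in their tiers. By \eqref{eq:dep}, we obtain $\sigma_z\le G_{z-1}$ of mass $\delta_z$ with
\[
\sigma_z(\succeq x)=b_z(x)\ \text{ for }x=s,t,\qquad \sigma_z(\iota\ge u)\le\sigma_z^\circ(\iota\ge u)\ \text{ for all }u,
\]
together with an upward coupling of $G_{z-1}-\sigma_z$ with $G_z$.

\emph{Pairing.} For $v\in(0,\delta_z)$, let $R(v)$ be the quantile of $\rho_z$ in the first listing, and let $L(v)$ be the quantile of $\sigma_z$ in the second. Let $Q_\sigma^\circ$ and $Q_\rho^\circ$ be the quantile functions of $\iota$ under $\sigma_z^\circ$ and $\rho_z^\circ$. The two displays above give the weak inequalities in
\[
\iota(L(v))\le Q_\sigma^\circ(v)<Q_\rho^\circ(v)\le\iota(R(v)).
\]
The strict inequality follows from Lemma~\ref{lem:stay}, because $\iota(L)<\iota(R)$ in the true history. Since $\cT$ is tiered, $L(v)\prec R(v)$. Moreover, $\{v:R(v)\preceq t\}$ is an initial interval of length $a_z(t)$, and $\{v:L(v)\succeq s\}$ is a final interval of length $b_z(s)$. Their overlap has length $\{a_z(t)+b_z(s)-\delta_z\}_+$.

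\emph{Gluing.} Attach the action pairs $(1,1)$ and $(0,0)$ to the two upward couplings, and attach $(0,1)$ to the pairing just constructed. The sum of these three measures couples the observed law of $(Y,T)$ at $z-1$ with the observed law at $z$. Take the Markov chain on $z=0,\dots,K$ with these consecutive joint laws, and let $W$ be the first $z$ at which the action is $1$ (or $K+1$ if there is none). This is a fitting history with equality throughout \eqref{eq:four}. \qed

\subsection{Using Assumption~\ref{ass:sep}}

For $(\kappa,\lambda)\in\cK\times\Lambda$, let $\tilde P(\kappa)$ be $\underline P_e$ with $\kappa$ in place of $\kappa^*$, and let
\[
\tilde F_x(\kappa,\lambda):=\{\lambda-\kappa(\not\preceq x)\}_++\{c(x)+\kappa(\not\preceq x)-\lambda\}_+ .
\]
The rearrangements in the next proof are of the kind used by Makarov (1981) and R\"uschendorf (1982). The recursion for $h_z$ is the play operator, whose minimal variation is known (see {\L}ochowski, 2013). We prove everything that we use.

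\begin{lemma}\label{lem:sep}
Let $\cT$ be tiered, and let Assumptions~\ref{ass:mtr}, \ref{ass:iv} and~\ref{ass:sep} hold.
\begin{enumerate}
\item[(i)] For every fitting history there is $(\kappa,\lambda)\in\cK\times\Lambda$ with $F(t)\ge\tilde F_t$, $P\ge\tilde P$, $N\ge\tilde N$ and $C\ge\tilde C$.
\item[(ii)] Under Assumption~\ref{ass:Q}, for every $(\kappa,\lambda)\in\cK\times\Lambda$ there is a fitting history with $(F(t),P)=(\tilde F_t,\tilde P)$, and there is one with $(N,C)=(\tilde N,\tilde C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(\kappa,\lambda)$, put $m:=1-k$. For $z=0,\dots,K$, put
\[
M_z:=e_z-\kappa,\qquad q_z:=p_z-\lambda,\qquad f_z:=M_z(\not\preceq s),\qquad g_z:=M_z(\succeq t).
\]
Extend $q$, $f$ and $g$ by $0$ at $z=-1$ and by $m$ at $z=K+1$. All three sequences are nondecreasing, and $g_z\le f_z$. For $z=0,\dots,K+1$, the number $h_z$ is the point of $[q_z-f_z,\,q_z-g_z]$ nearest to $h_{z-1}$. The sequence $h$ thus rises only to a left endpoint and falls only to a right endpoint. Hence, with maxima over $-1\le z\le K+1$,
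\begin{equation}\label{eq:range}
\max_z h_z=\{c(s)+\kappa(\not\preceq s)-\lambda\}_+,\qquad \max_z(-h_z)=\{d-\kappa(\succeq t)+\lambda\}_+ .
\end{equation}

\emph{Step 1: splitting a history.} By Lemma~\ref{lem:stay}, the law $\kappa'$ of $\iota(T(0))$ on the event $\{\iota(T(0))=\iota(T(K))\}$ satisfies $\kappa'\ge\bar\kappa$. On this event, exposure is constant in $z$. Select each member of the event with probability $d\bar\kappa/d\kappa'$. Call those selected stayers, and call everyone else movers.

The stayers have an exposure law $\kappa\in\cK$. They have $W\in\{0,K+1\}$, because $L\prec R$. The mass $\lambda$ of stayers with $W=0$ satisfies $0\le\lambda\le p_0$ and $0\le k-\lambda\le1-p_K$, so $\lambda\in\Lambda$. Among the movers, $T(z)$ has law $M_z$ and $W$ has distribution function $q$.

\emph{Step 2: the inequalities.} The stayers contribute at least $\{\lambda-\kappa(\not\preceq x)\}_+$ to $F(x)$, and at least $\{\kappa(\succeq t)-\lambda\}_+$ to $N$. For the movers, use the inclusions
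\begin{gather*}
\{W\le z,\,T(z)\preceq t\}\subseteq\{R\preceq t\},\qquad \{W>z,\,T(z)\succeq t\}\subseteq\{L\succeq t\},\\
\{z<W\le z',\,T(z)\succeq s,\,T(z')\preceq t\}\subseteq\{s\preceq L,\,R\preceq t\}.
\end{gather*}
Among movers, the events on the left have masses at least $q_z-M_z(\not\preceq t)$, $g_z-q_z$ and $q_{z'}-q_z-M_z(\not\succeq s)-M_{z'}(\not\preceq t)$, respectively. This proves the bounds on $F(t)$, $N$ and $P$.

For $C$, let $\alpha$ be the first $z$ with $T(z)\not\preceq s$, and let $\beta$ be the first $z$ with $T(z)\succeq t$. Then $0\le\alpha\le\beta\le K+1$. Among movers, $\alpha$ and $\beta$ have distribution functions $f$ and $g$. Also, $R\preceq s$ if and only if $W<\alpha$, and $L\succeq t$ if and only if $W>\beta$.

Let $\gamma'$ be the median of $\alpha$, $W$ and $\beta$. Its distribution function $r'$ among movers satisfies $g\le r'\le f$, so $h':=q-r'$ passes through the same intervals as $h$. The movers' contribution to $C$ is their mass on $\{W\ne\gamma'\}$. This is at least the total variation distance between the laws of $W$ and $\gamma'$, which is $\frac12\sum_z|h'_z-h'_{z-1}|$. Since $h_z$ is the nearest point to $h_{z-1}$ in an interval that contains $h'_z$,
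\[
|h'_z-h'_{z-1}|+|h'_{z-1}-h_{z-1}|\ \ge\ |h'_z-h_{z-1}|\ =\ |h'_z-h_z|+|h_z-h_{z-1}| .
\]
Summing over $z=0,\dots,K+1$ gives $\sum_z|h'_z-h'_{z-1}|\ge\sum_z|h_z-h_{z-1}|$. Hence $C\ge\tilde C$, which proves (i).

\emph{Step 3: the common construction.} Fix $(\kappa,\lambda)$ and a listing. Create stayers with exposure law $\kappa$. Give $W=0$ to the highest mass $\lambda$ of them in the listing, and $W=K+1$ to the others. Index the movers by $v\in(0,m)$, and let $T(z)$ be the $v$-quantile of $M_z$.

Let $V:=\{Q_0<Q_K\}$, and let $\psi$ be the quantile function of Lebesgue measure restricted to $V$. The image of $M_z$ under $\iota$ is the law of $Q_z$ on $V$, so $\iota(T(z))=Q_z(\psi(v))$. Assumption~\ref{ass:Q} then gives $T(0)\prec\dots\prec T(K)$. Consequently, \emph{any} assignment of $W$ to the movers with distribution function $q$ produces a fitting history. Step 2 applies to this history and this split, so only the reverse inequalities remain to be arranged.

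\emph{Step 4: attaining $\tilde F_t$ and $\tilde P$.} List $s$ last and $t$ first in their tiers. Then $\{x:x\not\succeq s\}$ is an initial segment and $\{x:x\not\preceq t\}$ is a final segment. The stayers contribute exactly $\{\lambda-\kappa(\not\preceq t)\}_+$ to $F(t)$ and nothing to $P$. With $z$ ranging over $\{0,\dots,K\}$, let
\[
v_2:=\max_z\{q_z-M_z(\not\preceq t)\}_+,\qquad v_1:=\min\Bigl[v_2,\ \min_z\{q_z+M_z(\not\succeq s)\}\Bigr].
\]
Thus $0\le v_1\le v_2\le m$. Define $\omega(v)$ to be $v_1-v$ on $(0,v_1)$, $v$ on $(v_1,v_2)$, and $m+v_2-v$ on $(v_2,m)$. This map preserves Lebesgue measure, so $W:=\min\{z:\omega(v)\le q_z\}$ has distribution function $q$.

If $v>v_2$ and $W=z\le K$, then $m-v\le q_z-v_2\le M_z(\not\preceq t)$, so $R\not\preceq t$. The same conclusion is trivial if $W=K+1$. If $v<v_1$ and $W=z\ge1$, then $v<v_1-q_{z-1}\le M_{z-1}(\not\succeq s)$, so $L\not\succeq s$. The same conclusion is trivial if $W=0$.

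The movers therefore contribute at most $v_2=\{c(t)+\kappa(\not\preceq t)-\lambda\}_+$ to $F(t)$, and at most $v_2-v_1$ to $P$. If $v_2-v_1$ is positive, it equals $q_{z'}-q_z-M_z(\not\succeq s)-M_{z'}(\not\preceq t)$ for some $z$ and $z'$, and necessarily $z<z'$. So $v_2-v_1\le\tilde P$.

\emph{Step 5: attaining $\tilde N$ and $\tilde C$.} List $s$ first and $t$ last in their tiers. Then $\{x:x\not\preceq s\}$ and $\{x:x\succeq t\}$ are final segments, and the stayers attain their bounds for both $F(s)$ and $N$.

Put $r:=q-h$. The number $r_z$ is the point of $[g_z,f_z]$ nearest to $r_{z-1}+q_z-q_{z-1}$. Since $f_z\ge f_{z-1}\ge r_{z-1}$, we have $r_z\ge r_{z-1}$. Thus $r$ rises from $0$ to $m$, and it is the distribution function of $\gamma(v):=\min\{z:m-v\le r_z\}$. From $g_{\gamma-1}\le r_{\gamma-1}<m-v\le r_\gamma\le f_\gamma$ we get
\[
T(\gamma)\not\preceq s,\qquad T(\gamma-1)\not\succeq t .
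\]
So a mover with $W=\gamma$ does not count toward $C$, and a mover with $W\le\gamma$ does not count toward $N$.

We now couple $W$ with $\gamma$. For each $z$, put mass $\min(q_z-q_{z-1},\,r_z-r_{z-1})$ on $\{W=\gamma=z\}$. The two remainders have the common mass $\tau:=\frac12\sum_z|h_z-h_{z-1}|$, and their distribution functions satisfy $\hat q-\hat r=h$. Let $\eta:=\max_z(-h_z)\in[0,\tau]$. For $u\in(0,\tau)$, pair the $u$-quantile of $\hat r$ with the quantile of $\hat q$ at $u-\eta$ modulo $\tau$. If $u>\eta$, then $\hat q_\gamma\ge\hat r_\gamma-\eta\ge u-\eta$, so $W\le\gamma$.

Draw $W$ given $\gamma(v)$ from this coupling. The movers contribute at most $\tau$ to $C$ and at most $\eta$ to $N$. By \eqref{eq:range}, $C\le\tilde C$ and $N\le\tilde N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sepK}}

Write $\Lambda=[\lambda_-,\lambda_+]$ and $k_x:=\kappa(\not\preceq x)$. Then $\tilde F_x=\max\{0,\,c(x),\,\lambda-k_x,\,c(x)+k_x-\lambda\}$. For a level $y\ge c(x)_+$, the set $\{\lambda:\tilde F_x\le y\}$ is the nonempty interval $[c(x)+k_x-y,\ k_x+y]$. Asking when this interval meets $\Lambda$ gives
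\begin{align*}
\min_{\Lambda}\tilde F_x&=\max\{0,\ c(x),\ \lambda_--k_x,\ c(x)+k_x-\lambda_+\}\\
&=\bigl[c(x)+(k_x-p_0)_+\bigr]_+ .
\end{align*}
The second equality uses $0\le k_x\le k$ and $k-k_x-1+p_K\le e_K(\preceq x)-1+p_K\le c(x)$. In the same way, using $\kappa(\succeq t)-p_0\le d$,
\begin{align*}
\min_\Lambda\tilde N&=\max\{0,\ d,\ \kappa(\succeq t)-\lambda_+,\ d-\kappa(\succeq t)+\lambda_-\}\\
&=\bigl[d+\{\kappa(\not\succeq t)-1+p_K\}_+\bigr]_+ .
\end{align*}

All members of $\cK$ have the same image under $\iota$. Hence $\kappa^*$ minimizes both $\kappa(\not\preceq x)$ and $\kappa(\not\succeq x)$ for $x=s,t$. The minima of $\tilde F_s$, $\tilde F_t$, $\tilde N$ and $\tilde P$ over $\cK\times\Lambda$ are therefore $\underline F_e(s)$, $\underline F_e(t)$, $\underline N_e$ and $\underline P_e$, and each is attained at $\kappa^*$.

We check that the ratios in the theorem are well defined even without Assumption~\ref{ass:Q}. In that case Step 3 still gives exposures with nondecreasing index, and the counting in Steps 4 and 5 is unchanged. Moreover, the quantities $\tilde F_t,\tilde P,\tilde N,\tilde C$ depend on the $M_z$ only through their masses on the initial and final segments used in those steps. These masses can be reproduced, for each step separately, by real-valued exposures that increase strictly in $z$, where for Step 4 the points $s<t$ enclose an interval and for Step 5 the exposures lie below $s$, between $s$ and $t$, or above $t$ according to their segment. Lemma~\ref{lem:sep}(ii) and the proof of Lemma~\ref{lem:history} then give $\tilde C\le1$, and they show that both denominators are at least $1-p_K$. If instead $s$ is least, then $\underline P_e\ge\underline F_e(t)-p_0$ directly from the definitions, so the first denominator is at least $1-p_0$. Also, the true history shows that $p_z-e_z(\not\preceq s)=H_z(\{s\})-G_z(\succ s)$ changes between $z-1$ and $z$ by at most $\delta_z$. More generally, $h_z-h_{z-1}\le q_z-q_{z-1}$ because $r$ is nondecreasing. Should the second denominator vanish at some $(\kappa,\lambda)$ in this remaining case, we read the ratio there as $1$, which is trivially a valid upper bound. Under Assumption~\ref{ass:Q} it never vanishes, by Lemmas~\ref{lem:history} and~\ref{lem:sep}(ii).

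Validity now follows from Lemma~\ref{lem:history} and Lemma~\ref{lem:sep}(i). Suppose that Assumption~\ref{ass:Q} holds. Since $\tilde P$ does not depend on $\lambda$, one pair $(\kappa^*,\lambda)$ minimizes both $\tilde F_t$ and $\tilde P$, and Lemma~\ref{lem:sep}(ii) shows that $\theta_{L_e}$ is attained. The upper ratio is continuous on the compact set $\cK\times\Lambda$, so it has a maximum, which is attained by a fitting history by Lemma~\ref{lem:sep}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Assumption~\ref{ass:Q} holds because $K=1$, so we only need to evaluate the upper bound of Theorem~\ref{thm:sepK}. Half the length of the closed path $0,h_0,h_1,0$ equals its range. By \eqref{eq:range}, therefore, $\tilde C=\tilde F_s+\tilde N$. The second summands of $\tilde F_s$ and $\tilde N$ add up to at least
\[
J(\kappa):=c(s)+d+\kappa(\not\preceq s)-\kappa(\succeq t),
\]
and $J(\kappa)\ge J(\kappa^*)$. Hence $\tilde C\ge\underline C_e$ and $\tilde N\ge\underline N_e$ everywhere. It suffices to attain both at one point.

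Take $\kappa=\kappa^*$. The functions $\tilde F_s$ and $\tilde N$ are convex and piecewise linear on $\Lambda$. If they have a common minimizer, we are done. Otherwise, on the open interval between their sets of minimizers, their slopes are nonzero and of opposite signs. Now $\tilde F_s$ rises only where $\lambda>\kappa(\not\preceq s)$, while $\tilde N$ falls only where $\lambda<\kappa(\succeq t)\le\kappa(\not\preceq s)$. So on this interval $\tilde F_s$ falls and $\tilde N$ rises. This forces their first summands to vanish and their second summands to be positive, whence $\tilde C=J(\kappa^*)$ there. By continuity, the endpoint that minimizes $\tilde N$ has $\tilde N=\underline N_e$ and $\tilde C=J(\kappa^*)\le\underline C_e$. \qed

\subsection{Proof of Theorem~\ref{thm:none}}

Take any $x\prec x'$. Draw $W$ with $\Pr(W\le z)=p_z$, and set $T(z)=x$ for $z<W$ and $T(z)=x'$ for $z\ge W$. This history fits under Assumption~\ref{ass:none}. The choice $(x,x')=(s,t)$ gives $C=N=0$, so $\theta=1$ is attainable.

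In case (i), every fitting history has $P=p_K-p_0$ and $F(t)=p_K$, in each scenario. In case (ii), there is either some $x'\not\preceq t$ or some $x\not\succeq s$. Since $\cT$ is tiered, we then have $s\prec x'$ or $x\prec t$, respectively. The pair $(s,x')$ or $(x,t)$ gives $P=0$. Lemma~\ref{lem:history} finishes both cases. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

(i) The consecutive joint laws of a fitting history belong to $\Phi$. Conversely, the Markov chain with the consecutive joint laws given by a point of $\Phi$ is a fitting history. Now apply Lemma~\ref{lem:history}, which does not use tiers.

(ii) Sufficiency is Theorem~\ref{thm:joint}. If $\cT$ is not tiered, it contains $w\prec w'$ and an element $x$ that is incomparable to both. Indeed, without such a triple, being equal or incomparable is an equivalence relation whose classes are totally ordered. We take $K=1$; for larger $K$, repeat the last instrument value.

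If $\cT$ has a least element, call it $s$ and let $t:=w'$. Give probability $1/2$ to each of $(T(0),T(1),W)=(w,t,1)$ and $(s,x,0)$. Since $w\not\preceq x$, no other history fits the resulting data. So $P=1/2$, and the sharp lower bound is positive. However, every nonempty lower set below $t$ contains $s$ and omits $x$. Thus $a_1(t)=0$ and $\theta_L=0$.

If $\cT$ has a greatest element, call it $t$ and let $s:=w$. Give probability $1/2$ to each of $(s,w',1)$ and $(x,t,2)$. Since $x\not\preceq w'$, the history is again unique, and $P=1/2$. Every nonempty upper set above $s$ contains $t$ and omits $x$. Thus $b_1(s)=0$ and $\theta_L=0$.

(iii) Let $s=0$ and $t=1$, and form $n+K$ groups of equal mass. The group of right vertex $z'$ has $T(z)=\one\{z\ge z'\}$. The group of left vertex $j\in\{1,\dots,n\}$ has
\[
T(z)=(K+1)j+\#\{z'\le z:\ z'\text{ is adjacent to }j\}.
\]
Let $e_z$ be the resulting exposure laws, and let $p_z=z/(n+K)$. The exposures fall into $n+1$ disjoint intervals, namely $[0,1]$ and one for each $j$. The mass of each interval does not depend on $z$, and exposure cannot fall, so in a fitting history nobody changes intervals. Hence the exposure paths are exactly the ones described.

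Since $W=z\in\{1,\dots,K\}$ requires a move at step $z$, the numbers $(n+K)\Pr(\text{group }j,\,W=z)$ form a fractional matching of the graph. In a bipartite graph, their total is at most $\mu$. Conversely, any matching is realized by a fitting history: set $W=z$ in group $j$ for each matched pair $(j,z)$, set $W=z$ in the group of each unmatched right vertex $z$, and set $W=K+1$ elsewhere. So the least value of $P$ is $(K-\mu)/(n+K)$. Finally, $p_0=0$ implies $F(t)=P$, so the left end of \eqref{eq:history} equals $P$. \qed

\begin{thebibliography}{99}

\bibitem{AI} Angrist, J. D., and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{Journal of the American Statistical Association} 90, 431--442.

\bibitem{Bai} Bai, Y., S. Huang, S. Moon, A. M. Shaikh, and E. J. Vytlacil (2024). On the identifying power of generalized monotonicity for average treatment effects. arXiv:2405.14104.

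\bibitem{BP} Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.

\bibitem{CW} C\^ot\'e, B., and R. Wang (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

\bibitem{DK} DellaVigna, S., and E. Kaplan (2007). The Fox News effect: Media bias and voting. \emph{Quarterly Journal of Economics} 122, 1187--1234.

\bibitem{Ed} Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

\bibitem{HKT} Hashimoto, N., Y. Kawakami, and J. Tian (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

\bibitem{JL} Jun, S. J., and S. Lee (2023). Identifying the effect of persuasion. \emph{Journal of Political Economy} 131, 2032--2058. Theorem numbers refer to the November 2022 version of arXiv:1812.02276.

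\bibitem{KP} Kaido, H., and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

\bibitem{Lo} {\L}ochowski, R. M. (2013). On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloquium Mathematicum} 132, 121--138.

\bibitem{Mak} Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications} 26, 803--806.

\bibitem{Man} Manski, C. F. (1997). Monotone treatment response. \emph{Econometrica} 65, 1311--1334.

\bibitem{MP} Manski, C. F., and J. V. Pepper (2000). Monotone instrumental variables: With an application to the returns to schooling. \emph{Econometrica} 68, 997--1010.

\bibitem{Pe} Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. \emph{Synthese} 121, 93--149.

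\bibitem{Ru} R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Advances in Applied Probability} 14, 623--632.

\bibitem{SL} Shu, X., and A. Li (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

\bibitem{Song} Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510.

\bibitem{St} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

\end{thebibliography}

\end{document}
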